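# The Optimal Dimension of Gaussian Kernel Distance Embeddings Below the Bandwidth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen and Phillips showed that roughly $d/\varepsilon^2$ random Fourier features preserve the Gaussian kernel distance on a ball in $\mathbb R^d$ with relative error $\varepsilon$. They also gave a nearly matching lower bound when the radius $M$ of the ball, measured in bandwidths, is large. We study $M\le 1$, where that lower bound does not apply. We show that the least dimension of any embedding, linear or not, is
$$\min_{k\ge1}\big(d^k+dM^{4k}/\varepsilon^2\big)$$
up to $\mathrm{polylog}(1/\varepsilon)$ factors, whenever $d/M^4$ exceeds a fixed positive power of $1/\varepsilon$. So random Fourier features are nearly optimal already at $M=1$, while on smaller balls they can be beaten by polynomial factors. The main step is a nearly tight lower bound, valid at every small accuracy, for embedding tensor products of $k$ sign vectors.

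## 1 Introduction

Kernel methods replace the dot product by a kernel $K(x,y)=\langle\phi(x),\phi(y)\rangle$, where $\phi$ lifts the data into a Hilbert space. On large data sets one would like to replace $\phi$ by a map into $\mathbb R^m$ with $m$ small, and then use Euclidean algorithms.

We consider the Gaussian kernel $K(x,y)=e^{-\|x-y\|^2/2}$, with the bandwidth as the unit of length. Its *kernel distance* is
$$D_K(x,y)=\|\phi(x)-\phi(y)\|=\sqrt{2-2K(x,y)}.$$
Let $B_M\subset\mathbb R^d$ be the ball of radius $M$ about the origin. Call $h:B_M\to\mathbb R^m$ an *$\varepsilon$-embedding* if for all $x,y\in B_M$,
$$(1-\varepsilon)D_K(x,y)^2\le\|h(x)-h(y)\|^2\le(1+\varepsilon)D_K(x,y)^2 .$$
Let $m^*=m^*(d,M,\varepsilon)$ be the least $m$ for which one exists. We put no other restriction on $h$.

### 1.1 Existing Bounds for Gaussian Kernel Embeddings

The best known embedding is by the random Fourier features of Rahimi and Recht [17].

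- Chen and Phillips [4] proved that $O(\frac d{\varepsilon^2}\log\frac{dM}\varepsilon)$ of them suffice for $M\ge1$. Cheng et al. [5] studied relative error for other kernels.
- For sufficiently large $M$, Chen and Phillips proved that any embedding into unit vectors needs $\Omega\big(\frac{d}{\varepsilon^2\log(1/\varepsilon)}\log\frac M{\log(1/\varepsilon)}\big)$ dimensions.
- Results of Dutta and Dutta [7] show that $\Theta(d/\varepsilon^2)$ independent random frequencies are necessary and sufficient for $M\le1$. Their lower bound concerns only this particular map.

A second family of embeddings truncates the Taylor expansion of the kernel [6], or sketches its terms [1, 15]. For dot product kernels, Kar and Karnick [10] suggested keeping the lowest terms exactly and randomizing the others.

For arbitrary maps and $M\le1$, the known lower bound arguments do not apply directly. The one in [4] uses Alon's rank bound [2] on points whose kernel values are at most $\varepsilon$, but in $B_1$ all kernel values are at least $e^{-2}$. The counting arguments for the Johnson–Lindenstrauss lemma [3, 12] can be used on a tiny ball, where $D_K$ is nearly Euclidean. There they cannot give more than $d$.

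### 1.2 Our Results

Define
$$\Psi(d,M,\varepsilon)=\min_{k\ge1}\Big(d^k+\frac{dM^{4k}}{\varepsilon^2}\Big).$$
We prove that for $M\le1$ and $d/M^4\ge\varepsilon^{-\Omega(1)}$,
$$\frac{\Psi}{\mathrm{polylog}(1/\varepsilon)}\le m^*\le O(\Psi).$$
When $M\le\varepsilon^{\Omega(1)}$ and $d\ge M^8/\varepsilon^2$, the two bounds match up to a constant.

For example, take $d=\varepsilon^{-2/3}$ and $M=\varepsilon^{1/8}$. Random Fourier features and truncated Taylor features each use about $\varepsilon^{-8/3}$ dimensions. The optimum is $\varepsilon^{-5/3}$, up to logarithms.

In Section 3 we prove the upper bound, which combines standard tools. Sections 4 and 5 contain the main argument. They show that preserving inner products among $k$-fold tensor products of vectors in $\{\pm1\}^q$ takes $\min(q^k,q/\varepsilon^2)$ dimensions, up to logarithms. In Section 6 we extract such a map, for every $k$, from any embedding of $D_K$.

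### 1.3 Implications for Feature Maps

**Limits on improving random Fourier features.** Since $m^*$ is monotone in $M$, we get $m^*\ge d/(\varepsilon^2\,\mathrm{polylog}(1/\varepsilon))$ for all $M\ge1$ and $d\ge\varepsilon^{-\Omega(1)}$. This covers quadrature rules, structured frequencies and learned features alike.

**Hybrid features.** Below the bandwidth, it is nearly optimal to keep the first $k$ Taylor orders exactly and project the rest at random. The formula for $\Psi$ tells us which $k$ to use.

Section 7 gives consequences for polynomial kernels and for Euclidean dimension reduction.

## 2 Basic Bounds and Expansions

Throughout, $0<M\le1$ and logarithms are to base 2. Subscripts on $O$ and $\Omega$ show what the constants depend on. By concavity of $s\mapsto2-2e^{-s/2}$,
$$0.4\,\|x-y\|^2\le D_K(x,y)^2\le\|x-y\|^2\qquad(x,y\in B_1).\tag{1}$$
So for $\varepsilon<1/2$ an $\varepsilon$-embedding is bi-Lipschitz, and its image has Hausdorff dimension $d$. Hence
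$$m^*\ge d.\tag{2}$$

**Two models of the lifting.** The *Taylor model* is $\phi(x)=e^{-\|x\|^2/2}\big(x^{\otimes j}/\sqrt{j!}\big)_{j\ge0}$. The *Fourier model* is the function $\omega\mapsto e^{\mathrm i\langle\omega,x\rangle}$, with $\omega\sim\mathcal N(0,I_d)$ and inner product $\mathrm{Re}\,\mathbf E[u\bar v]$. Both have inner products $K$, so they are related by a linear isometry.

**From distances to inner products.** If $\nu,\nu'$ are signed measures of total mass zero, then
$$\Big\langle\int h\,d\nu,\int h\,d\nu'\Big\rangle=-\frac12\iint\|h(z)-h(z')\|^2\,d\nu(z)\,d\nu'(z').\tag{3}$$

**Roadmap.** The degree-$k$ part of $\phi$ spans about $d^k$ dimensions and carries a fraction of about $M^{2(k-1)}$ of the squared distances. It must therefore be represented with accuracy about $\varepsilon/M^{2(k-1)}$. Storing it costs $d^k$ dimensions, and projecting it costs $dM^{4(k-1)}/\varepsilon^2$. The work lies in showing that a nonlinear map has no cheaper option.

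## 3 Relative Error Bounds for Small Diameter

We use the following form [13] of Gordon's theorem [8]. Let $\mathcal T$ be a bounded subset of Euclidean space, and let $\Gamma$ have $t$ rows of independent $\mathcal N(0,1/t)$ entries. Then
$$\mathbf E\sup_{s\in\mathcal T}\big|\|\Gamma s\|-\|s\|\big|=O\big(w(\mathcal T)/\sqrt t\big),$$
where $w(\mathcal T)=\mathbf E\sup_{s\in\mathcal T}|\langle g,s\rangle|$ for a standard Gaussian vector $g$.

**Theorem 1.** *For every $k\ge1$ and $\varepsilon\in(0,1/2)$, we have $m^*=O_k(d^k+dM^{4k}/\varepsilon^2)$.*

*Proof.* In the Taylor model write $\phi=(\phi_{\le k},\psi)$, where $\phi_{\le k}$ holds the degrees up to $k$. It spans $\binom{d+k}k=O_k(d^k)$ dimensions. Put $h=(\phi_{\le k},\Gamma\psi)$.

In the Fourier model, Hölder's inequality gives $\|D^{k+1}\phi\|^2\le(2k+1)!!$ everywhere. The same bound holds for its orthogonal projection $\psi$. The derivatives of $\psi$ up to order $k$ vanish at $0$. So on $B_M$ we have $\|D\psi\|=O_k(M^k)$ and $\|D^2\psi\|=O_k(M^{k-1})$.

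It follows that $(z,v)\mapsto D\psi(Mz)v$ is $O_k(M^k)$-Lipschitz on $B_1\times B_1$. Its image is symmetric and has radius $O_k(M^k)$. By the Sudakov–Fernique inequality it has $w=O_k(M^k\sqrt d)$. Every secant $s=(\psi(x)-\psi(y))/\|x-y\|$ lies in the closed convex hull of this image.

Fix a finite subset of $B_M$ and $t\ge d$. By Gordon's theorem some $\Gamma$ satisfies
$$\big|\|\Gamma s\|^2-\|s\|^2\big|=O_k\big(M^{2k}\sqrt{d/t}\big)$$
for all secants of that subset. This is at most $0.4\varepsilon$ for some $t=O_k(d+dM^{4k}/\varepsilon^2)$. By (1), $h$ then has relative error $\varepsilon$ on the subset.

Finally, let the subsets contain $0$ and increase to a dense set. The maps agree at $0$ and are uniformly Lipschitz. A diagonal subsequence converges, and its limit extends to an $\varepsilon$-embedding of $B_M$. ∎

## 4 Splitting Tensors Along Cuts

We call the indices of a real tensor $T$ its *legs*, and write $V$ for the set of legs. For a *cut* $C\subset V$, arrange $T$ as a matrix whose rows are indexed by the legs in $C$ and whose columns are indexed by the others. Let $\|T\|_C$ be the operator norm of this matrix. Then $\|T\|_C=\|T\|_{V\setminus C}\le\|T\|_{\rm fro}$, the Frobenius norm.

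Take a singular value decomposition $T=\sum_n s_n\,a_n\otimes b_n$ across a cut $A$. To *split $T$ at $A$ with threshold $\tau$* is to write $T=T^++T^-$, where $T^+$ collects the terms with $s_n>\tau$. Let $\mathcal W^+$ be the space of all tensors $\sum_{s_n>\tau}u_n\otimes b_n$, where the $u_n$ are arbitrary tensors on $A$.

The next lemma is an operator norm analogue of weak monotonicity of quantum entropy; compare Lin, Kim and Hsieh [14].

**Lemma 2.** *(a) If $C$ contains $A$, is contained in $A$, or is disjoint from $A$, then $\|T^\pm\|_C\le\|T\|_C$.*

*(b) If $A\setminus C$ and $C\setminus A$ are nonempty, then every $U\in\mathcal W^+$ satisfies*
$$\|U\|_C\le\|U\|_{A\setminus C}\,\|T\|_{C\setminus A}/\tau .$$
*In particular, $\|T^+\|_C\le\|T\|_{A\setminus C}\|T\|_{C\setminus A}/\tau$.*

*Proof.* (a) Each of $T^\pm$ arises from $T$ by an orthogonal projection acting on $A$, and also by one acting on $V\setminus A$. One of these two sets lies entirely on one side of $C$.

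(b) Write $U=\sum u_n\otimes b_n$. View $u_n$ and $b_n$ as matrices whose column legs are those in $C$. The operator Cauchy–Schwarz inequality gives
$$\|U\|_C\le\Big\|\sum u_nu_n^\top\Big\|^{1/2}\Big\|\sum_{s_n>\tau}b_n^\top b_n\Big\|^{1/2}.$$
The first factor equals $\|U\|_{A\setminus C}$, since the $b_n$ are orthonormal. The second is at most $\tau^{-1}\|\sum_n s_n^2b_n^\top b_n\|^{1/2}$. This equals $\|T\|_{C\setminus A}/\tau$, since the $a_n$ are orthonormal. The last claim follows from (a). ∎

Now let $V=L\cup R$ consist of $k$ left legs and $k$ right legs, each of size $q$. A nonempty set of legs is *one-sided* if it lies in $L$ or in $R$, and *mixed* otherwise. Put
$$\Lambda_1=\Lambda_2=1,\qquad\Lambda_k=(\log 2q)^{4k(k+1)}\quad(k\ge3).$$

We will break a tensor that is bounded on one-sided cuts into pieces. Each piece will be bounded on all cuts that separate some left leg from some right leg. The model for this argument is the existence of pendant pairs for symmetric submodular functions [16]. The extra difficulty here is that splitting at one cut can increase the norm at another.

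**Lemma 3.** *Let $k\ge2$. Suppose a tensor $G$ satisfies*
$$|\langle G,U\rangle|\le\gamma\max_{C:\ i\in C,\ j\notin C}\|U\|_C\quad\text{for all }U\text{ and all }i\in L,\ j\in R.\tag{4}$$
*If $\|T\|_{\rm fro}\le q$ and $\|T\|_S\le1$ for all one-sided $S$, then $|\langle G,T\rangle|=O_k(\Lambda_k\gamma)$.*

*Proof.* **The case $k=2$.** Let $L=\{1,2\}$ and $R=\{3,4\}$. Split $T$ at $\{2,3\}$ with threshold $1$. By Lemma 2(a), both parts have norm at most $1$ at each single leg.

By Lemma 2(b), $T^+$ has norm at most $1$ at $\{1,2\}$ and at $\{1,3\}$. So it has norm at most $1$ at every cut separating $1$ from $4$. The part $T^-$ has norm at most $1$ at $\{2,3\}$ and at most $2$ at $\{1,2\}$. So it has norm at most $2$ at every cut separating $2$ from $4$. Thus $|\langle G,T\rangle|\le3\gamma$.

**The general case.** Put $N=4^k(\lceil\log q\rceil+1)$ and $\lambda=8N$. For a mixed set $F$ let
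$$|U|_F=\max\{\|U\|_A:\emptyset\ne A\subsetneq F\}.$$
Say that $C$ *divides* $F$ if $\emptyset\ne C\cap F\ne F$. Call a linear space of tensors *$(F,H)$-controlled* if

- it is closed under linear maps acting on the legs in $F$, and
- each member $U$ satisfies $\|U\|_C\le H|U|_F$ for every $C$ that divides $F$.

The space of all tensors is $(V,1)$-controlled. So it suffices to prove the following by induction on $|F|$.

*Claim. Let $T$ lie in an $(F,H)$-controlled space. Suppose $\|T\|_{\rm fro}\le q$ and $\|T\|_S\le1$ for all one-sided $S\subset F$. Then $|\langle G,T\rangle|\le H\gamma\lambda^{(2k+2)|F|}$.*

Run one round for each $\tau=2^{\lceil\log q\rceil},\dots,4,2,1$. In a round, visit the mixed sets $A\subsetneq F$ in any order. At each, split the current tensor $T$ with threshold $\tau\lambda^{|A|}$, set $T^+$ aside, and continue with $T^-$. There are at most $N$ splits in all, and none if $|F|=2$. The current tensor stays in the controlled space, and its Frobenius norm never grows.

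**Invariants.** We check that the current tensor satisfies:

1. $\|T\|_S\le2$ for every one-sided $S\subset F$.
2. For every nonempty $C\subsetneq F$, the ratio $\|T\|_C/(\tau\lambda^{|C|})$ is at most $3$ at the start of a round, at most $4$ during it, and at most $3/2$ at its end.

Both hold initially. By Lemma 2(a), a split at $A$ can increase $\|T\|_C$ only if $A\cap C$, $A\setminus C$ and $C\setminus A$ are all nonempty. In that case Lemma 2(b) and invariant 2 bound the increase by
$$\frac{4\tau\lambda^{|A\setminus C|}}{\tau\lambda^{|A|}}\,\|T\|_{C\setminus A}\le\frac4\lambda\,\|T\|_{C\setminus A}.\tag{5}$$

If $C$ is one-sided, so is $C\setminus A$. The largest one-sided norm in $F$ therefore stays below $(1+4/\lambda)^N\le2$.

For general $C$, the bound (5) is at most $16\tau\lambda^{|C|-2}$. So the increases in the ratio during one round total at most $16\cdot4^k/\lambda^2\le1/2$. A mixed set has ratio at most $1$ just after its own split, and a one-sided set always has ratio at most $2/\lambda$. Hence every ratio is at most $3/2$ when the round ends, and at most $3$ once $\tau$ is halved.

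**The final remainder.** It has $|T|_F\le\frac32\lambda^{2k}$. Choose $i\in F\cap L$ and $j\in F\cap R$. Every cut separating them divides $F$. By (4), the remainder contributes at most $\frac32H\gamma\lambda^{2k}$.

**The pieces set aside.** Consider a split of the current tensor $T$ at $A$. We show that its space $\mathcal W^+$ is $(A,4H\lambda^{2k})$-controlled. It is closed under maps acting on $A$ by definition.

Let $C$ divide $A$. Replacing $C$ by its complement if needed, assume that $C$ meets $F\setminus A$. Then $C\setminus A$ divides $F$, so
$$\|T\|_{C\setminus A}\le H|T|_F\le4H\tau\lambda^{2k}.$$
Lemma 2(b) now gives $\|U\|_C\le4H\lambda^{2k}|U|_A$ for all $U\in\mathcal W^+$, as required.

By Lemma 2(a) and invariant 1, the induction hypothesis applies to $T^+/2$. So the pieces together contribute at most
$$N\cdot2\cdot4H\lambda^{2k}\cdot\gamma\lambda^{(2k+2)(|F|-1)}=H\gamma\lambda^{(2k+2)|F|-1}.$$
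Adding the remainder proves the claim. ∎

## 5 Lower Bounds for Products of Sign Vectors

Let $\Sigma=\{\pm1\}^q$. For $x=(x_1,\dots,x_k)$ and $y=(y_1,\dots,y_k)$ in $\Sigma^k$, put
$$\kappa(x,y)=\prod_{l=1}^k\frac{\langle x_l,y_l\rangle}q .$$
For $\varepsilon\le1$, a map $f$ from $\Sigma^k$ to a Euclidean space is an *$\varepsilon$-feature map of order $k$* if $|\langle f(x),f(y)\rangle-\kappa(x,y)|\le\varepsilon$ for all $x,y$.

Expand $f$ in the Fourier basis of the cube. Write $f=\ell+g$, where $\ell$ collects the monomials with exactly one variable from each block:
$$\ell(x)=\sum_{I\in[q]^k}v_I\prod_l(x_l)_{I_l}.$$
The *Gram tensor* of $f$ is $G_{I,J}=\langle v_I,v_J\rangle$, with left legs $I$ and right legs $J$. As a matrix it is positive semidefinite. If $f$ maps into $\mathbb R^m$, its rank is at most $m$. Norms of functions below are $L_2$ norms under the uniform measure.

**Lemma 4.** *We have $\|g\|^2\le10k\varepsilon$, and hence $\operatorname{tr}G=\|\ell\|^2=1\pm O_k(\varepsilon)$.*

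*Proof.* Fix a block $l$, and let $W_a$ be the Fourier weight of $f$ at degree $a$ in that block. Let $y$ equal $x$ outside the block and be an $s$-correlated copy of $x$ inside it. Then $P(s)=\mathbf E\langle f(x),f(y)\rangle=\sum_aW_as^a$ is within $\varepsilon$ of $s$. Therefore
$$\tfrac12\sum_{a\ne1}W_a\le P(1)-2P(\tfrac12)+2P(0)\le5\varepsilon .$$
Sum over the blocks, and use $\|f\|^2=1\pm\varepsilon$. ∎

**Coupling two blocks.** The next lemma is Krivine's rounding [11].

**Lemma 5.** *For every $q\times q$ matrix $Z$ with $\|Z\|\le1$, there is a coupling of uniform $u,w\in\Sigma$ with $\mathbf E\,uw^\top=Z/2$.*

*Proof.* Let $Y_{ab}=\sin(\pi Z_{ab}/4)$. Entrywise powers of $Z$ are submatrices of its tensor powers, so $\|Y\|\le\sinh(\pi/4)<1$. Take two standard Gaussian vectors with cross-covariance $Y$, and let $u,w$ be their signs. Then $\mathbf E\,u_aw_b=\frac2\pi\arcsin Y_{ab}=Z_{ab}/2$. ∎

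We also need the multilinear noncommutative Khintchine inequality of Haagerup and Pisier [9, Theorem 3.6]. Let $G,U$ be tensors with $2k$ legs, two of which are $i$ and $j$. Let $G^{ij}$ be the random matrix obtained by contracting every other leg of $G$ with an independent uniform sign vector. Then, with $\|\cdot\|_*$ the trace norm,
$$|\langle G,U\rangle|\le O_k(1)\cdot\mathbf E\|G^{ij}\|_*\cdot\max_{C:\ i\in C,\ j\notin C}\|U\|_C.\tag{6}$$
It is stated in [9] for random phases. The version for signs follows by the contraction principle.

Replacing $f$ by $\ell$ naively changes inner products by about $\sqrt\varepsilon$, which is too much. The next proof avoids that loss by working with a class of couplings that is closed under composition.

**Lemma 6.** *If $k\ge2$ and $\varepsilon\ge q^{-(k-1)/2}$, then the Gram tensor satisfies (4) with $\gamma=O_k(\varepsilon)$.*

*Proof.* Write $x_{-i}$ for $x$ without its $i$th block. An *$(i,j)$-coupling* is a law of $(x,y)$ under which both $(x,y_{-j})$ and $(x_{-i},y)$ are uniform. Let $\beta$ be the maximum of $|\mathbf E\langle\ell(x),\ell(y)\rangle|$ over all $i,j\in[k]$ and all $(i,j)$-couplings.

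Fix such a coupling. Since $(x,y_{-j})$ is uniform,
$$\mathbf E|\kappa(x,y)|\le\mathbf E\prod_{l\ne j}\frac{|\langle x_l,y_l\rangle|}q\le q^{-(k-1)/2}\le\varepsilon .$$
So $|\mathbf E\langle f(x),f(y)\rangle|\le2\varepsilon$.

Let $x'$ be a conditionally independent copy of $x$ given $y$. Given $y$, the blocks $x'_{-i}$ are uniform and independent of $x$. The same holds with $x$ and $x'$ exchanged. So $(x,x')$ is an $(i,i)$-coupling, and
$$\mathbf E\big\|\mathbf E[\ell(x)\mid y]\big\|^2=\mathbf E\langle\ell(x),\ell(x')\rangle\le\beta .$$
Hence $|\mathbf E\langle\ell(x),g(y)\rangle|\le\sqrt\beta\,\|g\|$, and likewise $|\mathbf E\langle g(x),\ell(y)\rangle|\le\sqrt\beta\,\|g\|$. Expanding $f=\ell+g$ and maximizing over couplings gives
$$\beta\le2\varepsilon+2\sqrt\beta\,\|g\|+\|g\|^2 .$$
By Lemma 4, $\beta=O_k(\varepsilon)$.

Now draw $x_{-i}$ and $y_{-j}$ uniformly and independently, so that $\langle\ell(x),\ell(y)\rangle=x_i^\top G^{ij}y_j$. Choose $Z$ with $\|Z\|\le1$ and $\langle G^{ij},Z\rangle=\|G^{ij}\|_*$, and draw $(x_i,y_j)$ by Lemma 5. This is an $(i,j)$-coupling, so $\mathbf E\|G^{ij}\|_*\le2\beta$. Apply (6). ∎

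**The mass of a subspace.** We now bound how much of the trace of $G$ can lie in few dimensions. Fix $\theta\in(0,1]$. For nonempty $S\subsetneq L$, let $\mu(S)$ be the maximum of $\operatorname{tr}(G(P\otimes I))$ over orthogonal projections $P$ of rank at most $\theta q$ acting on the legs $S$.

**Lemma 7.** *Let $k\ge2$ and $\varepsilon\ge q^{-(k-1)/2}$. Every orthogonal projection $\Pi$ on $(\mathbb R^q)^{\otimes k}$ of rank at most $m$ satisfies*
$$\sqrt{\operatorname{tr}(G\Pi)}\le\Big[O_k(\Lambda_k\varepsilon)\Big(1+\sqrt{\tfrac m{\theta q}}\Big)\Big]^{1/2}+\sum_{\emptyset\ne S\subsetneq L}\sqrt{\mu(S)}.$$

*Proof.* Let $\tau=\sqrt{m/(\theta q)}$. Start with $B=\Pi$, viewed as a tensor with the row legs $L$ and one column leg of size $q^k$. Visit the nonempty sets $S\subsetneq L$ in order of increasing size. At each, split $B$ at $S$ with threshold $\tau$ and keep $B^-$.

Such a step multiplies $B$ on the left by $I-P_S$, where $P_S$ is a projection acting on $S$. Since $\|B\|_{\rm fro}^2\le m$, its rank on those legs is at most $m/\tau^2=\theta q$.

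Suppose all sets visited before $S$ have norm at most $c\tau$, with $c\ge1$. The split at $S$ can increase the norm at an earlier set $S'$ only if $S$ and $S'$ overlap without being nested. Then $S\setminus S'$ and $S'\setminus S$ are smaller than $S$, so both have been visited. By Lemma 2(b), the increase is at most $c^2\tau$. There are fewer than $2^k$ steps, so at the end $\|B\|_S=O_k(\tau)$ for every nonempty $S\subsetneq L$.

Let $T=BB^\top$. The matrix $B$ is a contraction, so $\|T\|_S\le\|B\|_S$ for these $S$. Also $\|T\|_L\le1$ and $\|T\|_{\rm fro}\le\sqrt m\le\tau q$. By symmetry the same bounds hold for subsets of $R$. Lemmas 3 and 6 therefore give
$$\|G^{1/2}B\|_{\rm fro}^2=\langle G,T\rangle=O_k(\Lambda_k\varepsilon)(1+\tau).$$
Finally, $\Pi-B$ is the sum of the discarded parts, and each of these is $P_S$ times a contraction. So $\|G^{1/2}(\Pi-B)\|_{\rm fro}\le\sum_S\sqrt{\mu(S)}$. The triangle inequality completes the proof. ∎

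**Lemma 8.** *For every $\varepsilon$-feature map of order $k\ge1$ and every orthogonal projection $\Pi$ of rank at most $\theta q$,*
$$\operatorname{tr}(G\Pi)=O_k\big(\theta+\sqrt\varepsilon+\Lambda_k(\varepsilon+q^{-1/2})\big).$$
*The same bound holds for each $\mu(S)$.*

*Proof.* We use induction on $k$. For $k=1$, couple $x$ and $y$ by Lemma 5 with $Z=\Pi$. Then $\mathbf E\langle\ell(x),\ell(y)\rangle=\operatorname{tr}(G\Pi)/2$ and $\mathbf E\,\kappa(x,y)=\operatorname{rank}(\Pi)/2q$. By Lemma 4 and Cauchy–Schwarz, for $\Pi$ of any rank,
$$\operatorname{tr}(G\Pi)\le\operatorname{rank}(\Pi)/q+O(\sqrt\varepsilon).\tag{7}$$

Let $k\ge2$ and $\emptyset\ne S\subsetneq L$. Define $f_S(x_S)=f(x_S,\cdot)$, with values in the $L_2$ space over the other blocks. This is an $\varepsilon$-feature map of order $|S|$. Its Gram matrix is a sum of positive semidefinite matrices, one for each monomial in the other blocks. The partial trace of $G$ over those blocks is part of this sum. So the induction hypothesis for $f_S$ bounds $\mu(S)$.

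Now apply Lemma 7 with $m=\theta q$ and with $\max(\varepsilon,q^{-1/2})$ in place of $\varepsilon$. ∎

**Theorem 9.** *For each $k\ge2$ there is $c_k>0$ such that every $\varepsilon$-feature map $f:\Sigma^k\to\mathbb R^m$ with $\varepsilon\le c_k$ has*
$$m=\Omega_k\Big(\frac{\min(q^k,\ q/\varepsilon^2)}{\Lambda_k^2}\Big).$$

*Proof.* Since $m\ge1$, we may assume that $q$ is large in terms of $k$. We may also raise $\varepsilon$ to $\max(\varepsilon,q^{-(k-1)/2})$. It remains to show that $m=\Omega_k(q/(\Lambda_k\varepsilon)^2)$.

Fixing all blocks but one gives a feature map of order $1$ into $\mathbb R^m$. Apply (7) to the projection onto the range of its Gram matrix. This gives $m\ge q/2$, which suffices unless $\Lambda_k\varepsilon$ is below a small constant depending on $k$.

In that case take $\theta$ to be a small constant depending on $k$. By Lemma 8, $\sum_S\sqrt{\mu(S)}\le1/4$. Let $\Pi$ project onto the range of $G$. By Lemma 4, $\sqrt{\operatorname{tr}(G\Pi)}\ge3/4$. Lemma 7 now gives
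$$\tfrac14\le O_k(\Lambda_k\varepsilon)\big(1+\sqrt{m/(\theta q)}\big).$$
As $\Lambda_k\varepsilon$ is small, the bound on $m$ follows. ∎

## 6 Lower Bounds for Small Diameter

We recover the degree-$k$ part of an embedding by numerical differentiation. Let $\varepsilon\in(0,1/2)$, and put
$$r=\Big\lceil\frac{\log(1/\varepsilon)}{\log(2/M)}\Big\rceil,$$
so that $(M/2)^r\le\varepsilon$.

**Lemma 10.** *For every $k\ge2$, with $\Lambda_k$ evaluated at $q=d$,*
$$m^*=\Omega_k\Big(\frac{\min\big(d^k,\ dM^{4(k-1)}/\varepsilon^2\big)}{r^{4k}\Lambda_k^2}\Big).$$

*Proof.* We may assume $d\ge k$. Let $q=\lfloor d/k\rfloor$ and $b=M/\sqrt k$, and let $h$ be an $\varepsilon$-embedding into $\mathbb R^{m^*}$.

Bernstein's inequality gives $|P'(0)|\le r\max_{[-1,1]}|P|$ for polynomials $P$ of degree at most $r$. By the Hahn–Banach theorem there is a signed measure $\rho$ on $[-1,1]$, of total variation at most $r$, with $\int P\,d\rho=P'(0)$ for all such $P$. In particular $\rho$ has mass zero.

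For $x\in\Sigma^k$, let $\nu_x$ be the image of $b^{-k}\rho^{\otimes k}$ under
$$(s_1,\dots,s_k)\mapsto\frac b{\sqrt q}\,(s_1x_1,\dots,s_kx_k,0,\dots,0)\in B_M .$$
It has mass zero and total variation at most $(r/b)^k$. Define $f(x)=\int h\,d\nu_x$ and $f_0(x)=\int\phi\,d\nu_x$. Since $D_K\le2M$ on $B_M$, identity (3) gives
$$|\langle f(x),f(y)\rangle-\langle f_0(x),f_0(y)\rangle|\le2\varepsilon M^2(r/b)^{2k}.$$

We compute $f_0$ in the Fourier model. Let $\omega_l$ be the $l$th block of $\omega$. The variables $\xi_l(x)=\langle\omega_l,x_l\rangle/\sqrt q$ are independent standard Gaussians. Taylor's theorem gives
$$f_0(x)=\prod_l(\mathrm i\,\xi_l+e_l),\qquad|e_l|\le\frac{r\,b^r|\xi_l|^{r+1}}{(r+1)!},$$
where $e_l$ depends only on $\xi_l$. Its $L_2$ norm is at most $rM^r\sqrt{(2r+1)!!}/(r+1)!$. This is $O((M/2)^r)$, and so $O(\varepsilon)$.

By independence, $f_0(x)$ is within $O_k(\varepsilon)$ of $\mathrm i^k\prod_l\xi_l(x)$. These products have inner products exactly $\kappa(x,y)$. So the inner products of $f$ are within
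$$\varepsilon'=O_k\big(\varepsilon r^{2k}/M^{2(k-1)}\big)$$
of $\kappa$. If $\varepsilon'\le c_k$, apply Theorem 9. Otherwise the claimed bound is $O_k(d)$, and it follows from (2). ∎

**Theorem 11.** *Fix an integer $p\ge1$. Let $0<M\le1$ and $0<\varepsilon<1/2$, and suppose $(d/M^4)^p>1/\varepsilon^2$. Then*
$$\Omega_p\Big(\frac{\Psi}{\log^{O_p(1)}(1/\varepsilon)}\Big)\le m^*\le O_p(\Psi),\qquad\Psi=\min_{k\ge1}\Big(d^k+\frac{dM^{4k}}{\varepsilon^2}\Big).$$
*If also $M\le\varepsilon^{1/p}$ and $d\ge M^8/\varepsilon^2$, then $m^*=\Theta_p(\Psi)$.*

*Proof.* Let $k$ be the largest integer with $d^k\le dM^{4(k-1)}/\varepsilon^2$. By the hypothesis, $1\le k\le p$. Put $Q=\max(d^k,\,dM^{4k}/\varepsilon^2)$.

In the minimum defining $\Psi$, every term with index above $k$ is at least $d^{k+1}\ge Q$. Every term with index below $k$ is at least $dM^{4(k-1)}/\varepsilon^2\ge Q$. So $Q\le\Psi\le2Q$, and Theorem 1 gives the upper bound.

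For the lower bound, Lemma 10 at degree $k+1$ gives $dM^{4k}/\varepsilon^2$. At degree $k$ it gives $d^k$; for $k=1$ we use (2) instead. Each bound loses a factor of at most $O_p(r^{4(k+1)}\Lambda_{k+1}^2)$, and $r\le\lceil\log(1/\varepsilon)\rceil$. If $k=1$, then $\Lambda_{k+1}=1$. If $k\ge2$, then $d\le1/\varepsilon^2$, so $\Lambda_{k+1}$ is polylogarithmic in $1/\varepsilon$.

Under the two extra hypotheses we have $r\le p$ and $\Psi\le\min(d+dM^4/\varepsilon^2,\,2d^2)$. Then (2) and Lemma 10 at degree $2$ give $m^*=\Omega_p(\Psi)$. ∎

## 7 Discussion

### 7.1 Implications for Polynomial Kernels

Fix $k\ge2$, and suppose a map $h$ on the unit sphere of $\mathbb R^d$ approximates $\langle z,z'\rangle^k$ with additive error $\varepsilon$. With $q=\lfloor d/k\rfloor$ and independent signs $\sigma_l$, put
$$f(x)=\sqrt{k^k/k!}\;\mathbf E_\sigma\Big[\sigma_1\cdots\sigma_k\;h\Big(\tfrac{(\sigma_1x_1,\dots,\sigma_kx_k,0,\dots,0)}{\sqrt{kq}}\Big)\Big].$$
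Expanding the $k$th power shows that the inner products of $f$ are within $\varepsilon k^k/k!$ of $\kappa$. So by Theorem 9, $h$ needs $\min(d^k,d/\varepsilon^2)/\mathrm{polylog}(d)$ dimensions. This holds for all $\varepsilon$ below a constant depending on $k$, including accuracies much finer than $1/\sqrt d$.

### 7.2 Remark on Explicit Hard Point Sets

Larsen and Nelson [12] proved by counting that some $n$-point Euclidean sets need $\Omega(\varepsilon^{-2}\log n)$ dimensions. Theorem 9 names such a set: the $n=2^{2q-1}$ unit vectors $z=x_1\otimes x_2/q$ with $x_1,x_2\in\Sigma$.

Suppose $h$ preserves their squared distances within $1\pm\varepsilon$. By (3), $f(x)=(h(z)-h(-z))/2$ is a $2\varepsilon$-feature map of order $2$. As $\Lambda_2=1$, we get $m=\Omega(\varepsilon^{-2}\log n)$ for $q^{-1/2}\le\varepsilon\le c_2/2$. This range of $\varepsilon$ is narrower than the one in [12].

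### 7.3 Remaining Gaps

We do not know whether the logarithms in Theorem 11 are needed. They come from the numerical differentiation in Lemma 10 and from the rounds in Lemma 3. Our constants grow quickly with $k$, which is why we assume $d/M^4\ge\varepsilon^{-\Omega(1)}$. Theorem 1 bounds the dimension only, not the time to evaluate the map. Finally, the $\log(1/\varepsilon)$ gap of [4] for very large $M$ is not addressed here.
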